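# Tight Ratios of Reverse Greedy and Its Randomized Version on Trees, Planar Graphs and Graphs of Treewidth Three

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reverse greedy solves the metric *k*-median problem by repeatedly deleting the facility whose removal costs least. In 2006, Chrobak, Kenyon and Young placed its approximation ratio between $\Omega(\log n/\log\log n)$ and $O(\log n)$. We show that both bounds are attained, on different classes of edge-weighted graphs. The worst-case ratio is $\Theta(1)$ on trees, $\Theta(\log n/\log\log n)$ on planar graphs and on graphs of treewidth two, and $\Theta(\log n)$ on graphs of treewidth three. Wang and Zhang run reverse greedy on a uniform sample when every optimal cluster has at least $\alpha n/k$ points. If $\alpha$ is bounded away from 1 and $k/\alpha$ is large, the expected ratio of their algorithm, given that the sample meets every optimal cluster, has the same three orders with $k/\alpha$ in place of $n$. In particular, the ratio $O(\log(\log k/\alpha))$ claimed for it fails even on planar graphs.

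**Keywords:** *k*-median, reverse greedy, randomized algorithm, lower bound, planar graph, treewidth.

## 1. INTRODUCTION

In the metric *k*-median problem we are given a multiset $P$ of $n$ points. We must choose a set $F$ of $k$ of them that minimizes $\mathrm{cost}(F)=\sum_{x\in P}d(x,F)$. The minimum is denoted by $OPT$. In this paper the points lie on vertices of a connected graph $G$ with positive edge lengths, and $d$ is the shortest-path distance. A vertex may carry several points or none.

The first constant approximation ratio was obtained in 1999 by rounding a linear program [1], and local search gave $3+\varepsilon$ in 2001 [2]. A preprint of 2026 gives $1+2/e+\varepsilon$ [3]. The problem is polynomially solvable on trees [4] and has an approximation scheme on planar graphs [5].

Reverse greedy is much simpler than these methods. It opens a facility at each vertex of a set $S\subseteq P$. The *loss* of a facility is the increase in cost caused by deleting it. The algorithm deletes a facility of least loss until a set $R_k$ of $k$ facilities remains. Repeated copies of a vertex have loss zero and are deleted first, so we ignore them.

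Chrobak, Kenyon and Young [6] proved that some deletion from any $j>k$ facilities costs at most $2\,OPT/(j-k)$. Hence

$$\mathrm{cost}(R_k)\le \mathrm{cost}(S)+2(1+\ln|S|)\,OPT. \tag{1}$$

For $S=P$, $k=1$ and a suitable tie-breaking rule, they also gave instances with ratio $\Omega(\log n/\log\log n)$. Their graph is a tree with one extra vertex joined to the leaves, so it is planar and has treewidth two. We know of no published improvement of either bound. The algorithm has since been analyzed for *k*-center [7], and used for deterministic [8] and capacitated [9] clustering.

An instance is *$\alpha$-balanced* if it has an optimal solution whose clusters all contain at least $\alpha n/k$ points. Uniform sampling under this assumption is studied in [10, 11]. In 2014, Wang and Zhang [12] proposed the following algorithm.

1) Draw $s=\lceil(2+\sqrt3)(k/\alpha)\ln(2k)\rceil$ independent uniform points of $P$.

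2) Run reverse greedy from this sample, measuring the cost on all of $P$.

They state an expected ratio of $O(\log(\log k/\alpha))$. Their proof sums $2/(j-k)$ only down to the term $2/(k+1)$, which leaves the last $k$ deletions unpaid.

In this paper we determine the worst-case ratios of both algorithms. Write $K=k/\alpha$.

| Graphs | Reverse greedy, $S=P$ | Algorithm of [12] |
|---|---|---|
| Trees | $\Theta(1)$ | $\Theta(1)$ |
| Planar, or treewidth two | $\Theta(\log n/\log\log n)$ | $\Theta(\log K/\log\log K)$ |
| Treewidth three | $\Theta(\log n)$ | $\Theta(\log K)$ |

The worst case includes the tie-breaking rule. For $S=P$, the upper bounds hold for every $k$ and the lower bounds use $k=1$. The last column is the expected ratio given that the sample meets every optimal cluster, for large $K$ and $\alpha\le1-K^{-1/4}$. The lower bound in the second row and the upper bound in the third row come from [6]. We prove the lower bound for treewidth three and the upper bounds for trees and planar graphs. Thus the example of [6] can be improved, but not within planar graphs.

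Section 2 presents the lower bound. Sections 3 and 4 treat trees and planar graphs, and Section 5 treats the randomized algorithm.

## 2. AN Ω(LOG *n*) LOWER BOUND FOR TREEWIDTH THREE

We start from the layered tree with a hub used in [6]. A closing remark there suggests that, in a better example, points near the hub should be spread over the remaining facilities. We achieve this with a second tree whose edges skip levels.

Let $q=256$ and $h\ge2$. Take a complete $q$-ary tree with leaves at level 1 and root at level $h$. Color half of the children of each internal node red. For a non-root node $y$, let $p(y)$ be the parent of the lowest red node on the path from $y$ to the root, $y$ included. If there is no such red node, let $p(y)$ be the root.

The graph $G$ has a hub $\mu$ of height 0. A node $y$ of level $\ell$ gives two *portals* $a_y,b_y$ of height $3\ell$ and a *post* $f_y$ of height $4\ell$. For a leaf, $a_y=b_y$. The edges are:

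- $a_ya_{p(y)}$ and $b_yb_{\mathrm{parent}(y)}$ for each non-root $y$, forming the *$a$-tree* and the *$b$-tree*;
- $f_ya_y$ and $f_yb_y$ for each $y$;
- $\mu a_y$ for each leaf $y$.

The length of each edge is the difference of the heights of its ends. So the length of a path is its net rise plus twice its total descent.

Put $M=10h+1$ and $W=10hMq^h$. To each $a_y$ of level $\ell$ attach $W(q/2)^\ell$ pendant *clients* by edges of length $2\ell$. The multiset $P$ has one point on each client and $M$ points on each post, so $n=2^{O(h)}$. Every vertex is within $5h$ of $\mu$. Hence the points on posts contribute at most $W$ to any cost or loss.

***Lemma 1:*** $G$ has treewidth at most three.

***Proof:*** Let $y$ be a non-root node. If $y'$ is in the subtree of $y$, then $p(y')$ is in that subtree or equals $p(y)$. So the only outside neighbors of the vertices of this subtree are $\mu$, $a_{p(y)}$ and $b_{\mathrm{parent}(y)}$.

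In $G-\mu$, eliminate the clients, and then $f_y,a_y,b_y$ for each $y$ from the leaves upward, each time joining the neighbors of the eliminated vertex. The subtree of a child of $y$ leaves behind only the edge $a_yb_y$ or $a_{p(y)}b_y$. Every vertex therefore has at most two neighbors when it is eliminated, and $G-\mu$ has treewidth at most two. ∎

A path to a post ends through one of that post's portals. It follows that a portal $z$ of a node $v$ of level $\ell$ satisfies

$$d(z,f_v)=\ell,\qquad d(z,f_{v'})\ge\ell+2\quad(v'\ne v). \tag{2}$$

Indeed, if $v'$ has level $j\neq\ell$, the distance is at least $3|\ell-j|+j$. Distinct portals of the same level are at least 2 apart.

***Lemma 2:*** Let $t<h$. Suppose that the open facilities are all posts above level $t$ and some posts of level $t$. Then an open post of level $t$ has loss at most $13Wq^t$, and a higher post has loss at least $16Wq^t$.

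***Proof:*** From a portal $a_y$ of level $u$ we can descend through red children to a leaf, and then climb the $b$-tree to a post of level $t+1$. This reaches an open post within distance $3u+4t-2$.

Let $f_v$ be open and of level $t$, and let $y$ be outside the subtree of $v$. A path from $a_y$ to $f_v$ through $\mu$ has length at least $3u+4t$. Any other path contains $a_{p(v)}$ or $b_{\mathrm{parent}(v)}$, which by (2) has a nearer open post. So the clients of $a_y$ do not use $f_v$.

If $y$ is inside the subtree of $v$, then $d(a_y,f_v)\ge4t-3u$, so each client of $a_y$ loses at most $6u$. The loss of $f_v$ is at most

$$W+\sum_{u\le t}q^{t-u}\,W(q/2)^u\,6u\le13Wq^t .$$

Now let $v$ have level $\ell=t+w$ with $w\ge1$. If $t\le2w+1$, then by (2) the clients of $a_v$ alone give a loss of at least $2W(q/2)^\ell\ge(q/8)^wWq^t$.

Suppose $t\ge2w+2$, and put $u=2w+1$. At least $(q/2)^{w+1}$ nodes $z$ of level $t-1$ have $p(z)=v$: take a red child of $v$ and continue through non-red children. Let $y$ be a node of level $u$ in the subtree of such a $z$. Climbing the $a$-tree from $a_y$, we reach $a_v$ directly from a level below $t$. Thus $d(a_y,f_v)=4\ell-3u$. Moreover, the component of $a_y$ in the $a$-tree minus $a_v$ lies below level $t$.

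Consider a path from $a_y$ to another open post. If it contains $a_v$, its length is at least $d(a_y,f_v)+2$ by (2). Otherwise it leaves the component at a leaf, or through a closed post of some level $j$. Its total descent is then at least $3(u-1)$, or at least $3\max(u-j,0)+j$. Both quantities are at least $u$, so its length is at least

$$4t-3u+2u=d(a_y,f_v)+2 .$$

Each client of each such $a_y$ therefore loses at least 2. The loss of $f_v$ is at least

$$2\,(q/2)^{w+1}q^{t-1-u}\,W(q/2)^u=\tfrac12(q/8)^wWq^t\ge16Wq^t. \qquad ∎$$

***Theorem 3:*** On this instance, with $S=P$, $k=1$ and any tie-breaking rule, reverse greedy has ratio at least $h/22=\Omega(\log n)$.

***Proof:*** While all posts are open, an open client serves only itself, because $f_y$ is nearer to $a_y$ than its clients are. Its loss is at most $10h$, whereas a post has loss at least $M$. So all clients are deleted first. By Lemma 2, the posts are then deleted level by level, and the root post remains.

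There are $Wq^h2^{-u}$ clients at level $u$. Those at level 1 pay at least $hWq^h$ in total. On the other hand,

$$\mathrm{cost}(\mu)\le W+5Wq^h\sum_uu2^{-u}\le11Wq^h,$$

and the point of $P$ nearest to $\mu$ costs at most twice as much. ∎

## 3. A CONSTANT RATIO ON TREES

We first describe the run on an arbitrary graph. Fix an optimal set $F^*$ of *centers* and put $d_x^*=d(x,F^*)$. The trees of a fixed shortest-path forest rooted at $F^*$ are the *clusters*.

Losses never decrease as facilities are deleted, so the deletion costs are nondecreasing. We may assume that the last one is positive, say $2^{t^*}$. For real $t$, let $R(t)$ be the set left after all deletions of cost less than $2^t$. We call $t$ the *time*. Put

$$\Delta_v(t,t')=d(v,R(t'))-d(v,R(t)).$$

For $t\le t^*$ and $f\in R(t)$, define the *gap*

$$g_{t,f}(v)=d(v,R(t)\setminus\{f\})-d(v,R(t)).$$

The loss of $f$ is $\sum_{x\in P}g_{t,f}(x)\ge2^t$. The gap never decreases with $t$, and both $g$ and $\Delta$ are 2-Lipschitz in $v$. The *cell* of $f$ is the set of vertices with positive gap. At any one time, the cells are disjoint.

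The *server* of a center is its nearest facility, with ties broken by a fixed order. A center is *frozen* at time $t$ if its server belongs to $R_k$. Let $X(t)$ be the set of facilities in $R(t)$ that are the server of no center. For $t>t^*$, put $X(t)=\emptyset$. A server remains a server until it is deleted, so $X(t)$ only shrinks. If $f\in X(t)$, then $g_{t,f}$ vanishes on $F^*$, and hence $g_{t,f}(x)\le2d_x^*$.

The first two inequalities of the next lemma restate the argument of [6].

***Lemma 4:*** $|R(t)|-k\le|X(t)|\le2^{1-t}OPT$, and at most $|X(t)|$ centers are not frozen at time $t$.

***Proof:*** There are at most $k$ servers. The losses in $X(t)$ are each at least $2^t$, and they sum to at most $2\,OPT$. Finally, at most $|R(t)|-k$ of the $|R(t)|-|X(t)|$ servers are deleted later. So at least $k-|X(t)|$ centers are frozen. ∎

In particular, the cost grows by at most $4\,OPT$ between times $t$ and $t+1$.

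For an integer $i$, a facility in $X(i)\setminus X(i+1)$ is a *witness of phase $i$*, and its *value* is $2^i$. A facility is a witness at most once. Let $\Psi$ be the total value of all witnesses. Then

$$\mathrm{cost}(R_k)-\mathrm{cost}(S)\le\sum_i2^i(|R(i)|-k)\le\sum_i2^i|X(i)|=2\Psi. \tag{3}$$

***Lemma 5:*** Let $t_1\le\dots\le t_m$, and let $f_j\in X(t_j)$ be distinct facilities with $g_{t_j,f_j}(x)>0$. Then

$$\sum_jg_{t_j,f_j}(x)\le\Delta_x(t_1,t_m)+g_{t_m,f_m}(x).$$

If the center of $x$ is frozen at time $t_1$, the sum is at most $2d_x^*$.

***Proof:*** We have $d(x,R(t_j)\setminus\{f_j\})\le d(x,f_{j+1})=d(x,R(t_{j+1}))$. So the sum is at most $d(x,R(t_m)\setminus\{f_m\})-d(x,R(t_1))$, which is the first bound. The server of a frozen center belongs to $R(t_m)\setminus\{f_m\}$ and is within $d(x,R(t_1))+2d_x^*$ of $x$. This gives the second bound. ∎

***Lemma 6:*** Let $g_{t,f}(x)>0$, let $\pi$ be a shortest path from $x$ to $f$, and let $t'\le t$.

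(a) Along $\pi$, the gap $g_{t,f}(v)$ does not decrease and $\Delta_v(t',t)$ does not increase.

(b) If $f_1,\dots,f_m\in R(t')\setminus\{f\}$ are distinct and $v_1,\dots,v_m\in\pi$, then $\sum_jg_{t',f_j}(v_j)\le\Delta_x(t',t)$.

***Proof:*** Along $\pi$, the distance to $f$ falls at least as fast as the distance to any set. This gives (a).

For (b), drop the zero terms, order the $v_j$ from $x$ to $f$, and put $v_{m+1}=f_{m+1}=f$. Then

$$g_{t',f_j}(v_j)\le d(v_j,v_{j+1})+d(v_{j+1},f_{j+1})-d(v_j,f_j)=\Delta_{v_j}(t',t)-\Delta_{v_{j+1}}(t',t).$$

The sum telescopes. ∎

For the rest of this section $G$ is a tree. For a witness $f$ of phase $i$, write $g_f=g_{i,f}$. By Lemma 6(a), every nonempty set $\{v:g_f(v)>c\}$ with $c\ge0$ is a subtree containing $f$.

Call $f$ *good* if the points of a single cluster contribute at least $2^{i-3}$ to its loss. If $f$ is not good, then its cell meets at least five unfrozen clusters, or the frozen clusters contribute at least $2^{i-1}$.

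Hang $G$ from any vertex. A cell that meets five clusters contains the top vertices of at least four of them. By Lemma 4, there are at most $|X(i)|/4$ witnesses of the first kind in phase $i$, so their total value is at most $\Psi/2$. By Lemma 5, the second kind has total value at most $4\,OPT$. Thus the good witnesses have total value at least $\Psi/2-4\,OPT$.

We charge each good witness to a part of the optimal cost. Let $\Omega$ consist of the tuples $(x,e,y,z)$ where $x\in P$, $e$ is an edge on the path from $x$ to its center, $0<y<2|e|$ and $0<z<8$. With counting measure on $(x,e)$ and area on $(y,z)$, we have $|\Omega|=16\,OPT$.

For a good $f$ of phase $i$, fix a cluster as above. Choose $\theta_f\le8$ so that $\theta_f\sum_xg_f(x)=2^i$, the sum being over the points of that cluster. Let $\pi_f$ be the path from the center of the cluster to $f$. Along it, $g_f$ increases monotonically from 0.

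For an edge $e=uv$ of $\pi_f$, directed toward $f$, and a point $x$ of the cluster, let $\delta_f(x,e)$ be the length of $[g_f(u),g_f(v)]\cap[0,g_f(x)]$. These numbers sum over $e$ to $g_f(x)$. If $\delta_f(x,e)>0$, then $g_f(u)<g_f(x)$. By Lemma 6(a), the path from $x$ to $f$ then avoids $u$, so $e$ lies between $x$ and its center. Hence

$$\Omega_f=\{(x,e,y,z):0<y<\delta_f(x,e),\ 0<z<\theta_f\}$$

is a subset of $\Omega$ of measure $2^i$. The sets $\Omega_f$ of one phase are disjoint.

***Lemma 7:*** Let $f$ be good and of phase $i$, and let $i'<i$. Let $O$ be the total measure in which $\Omega_f$ meets the sets of phase $i'$. Put $E_f=\theta_f\sum_x\Delta_x(i',i)$, summed over the points in the cell of $f$. Then $O^2\le2^{i'}(2^{i+1}+E_f)$.

***Proof:*** Let $f_1,f_2,\dots$ be the good witnesses of phase $i'$ with $\omega_j=|\Omega_f\cap\Omega_{f_j}|>0$. They use the same cluster as $f$. Let $Z_j$ be the set of points occurring in $\Omega_f\cap\Omega_{f_j}$; these sets are disjoint. Put $m_j=\theta_f|Z_j|$ and

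$$\gamma_j=\sum_{uv\in\pi_f}\min\bigl\{g_f(v)-g_f(u),\ (g_{f_j}(v)-g_{f_j}(u))^+\bigr\}.$$

Then $\omega_j\le m_j\gamma_j$. We claim that every $x\in Z_j$ satisfies

$$\sum_{l\ne j}\gamma_l\le g_f(x)+\Delta_x(i',i). \tag{4}$$

Choose an edge $e$ with $\delta_f(x,e)>0$ and $\delta_{f_j}(x,e)>0$. Let $c$ be the vertex where the path from the center to $x$ leaves $\pi_f$. Divide $\pi_f$ into three parts.

- Each edge before $e$ contributes to at most one $\gamma_l$. These edges contribute at most $g_f(x)$ in total.
- The heads of the edges from $e$ to $c$ lie between two vertices of the cell of $f_j$, and hence in that cell. These edges contribute only to $\gamma_j$.
- The part after $c$ lies on the path from $x$ to $f$. Each $g_{f_l}$ is unimodal there, so the part contributes at most the maximum of $g_{f_l}$ on it to $\gamma_l$. By Lemma 6(b), these maxima sum to at most $\Delta_x(i',i)$.

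This proves (4). Multiplying by $\theta_f$ and summing over $x$ gives $\sum_{j\ne l}m_j\gamma_l\le2^i+E_f$. Since $\omega_j,\omega_l\le2^{i'}$,

$$m_j\gamma_l+m_l\gamma_j\ge2\sqrt{\omega_j\omega_l}\ge2^{1-i'}\omega_j\omega_l .$$

Therefore $O^2=\sum_j\omega_j^2+\sum_{j\ne l}\omega_j\omega_l\le2^{i'}O+2^{i'}(2^i+E_f)$. Finally, $O\le2^i$. ∎

***Theorem 8:*** On a tree, for every $k$ and $S$, we have $\mathrm{cost}(R_k)\le\mathrm{cost}(S)+3104\,OPT$.

***Proof:*** For $i'=i-w$, Lemma 7 and the AM–GM inequality give $O\le2^{-w/2}(3\cdot2^i+E_f)/2$. The sum of $E_f$ over phase $i$ is at most $8(\mathrm{cost}(R(i))-\mathrm{cost}(R(i-w)))$. By (3), the sum over all phases is at most $16w\Psi$. So for $w\ge2$, the intersections between phases at distance $w$ have total measure at most $9w2^{-w/2}\Psi$.

The sum of these bounds over $w\ge24$ is less than $\Psi/4$. Group the phases by their residue modulo 24. In each group, the total measure of the sets is at most $|\Omega|$ plus the measures of their pairwise intersections. Hence

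$$\Psi/2-4\,OPT\le24\cdot16\,OPT+\Psi/4 .$$

So $\Psi\le1552\,OPT$, and (3) completes the proof. ∎

## 4. AN O(LOG *n* / LOG LOG *n*) RATIO ON PLANAR GRAPHS

We assume only that $G$ has no $K_{3,r}$ minor for a fixed $r\ge3$. Planar graphs, which include all graphs of treewidth two, satisfy this with $r=3$. Implied constants may depend on $r$.

Let $N\ge|S|$ be such that each center is a nearest center for at least $n/N$ points. The choice $N=n$ is always valid. By (1), we may assume that $N$ is large. Scale the lengths so that $OPT+\mathrm{cost}(S)=1$, and put

$$h=\lceil\log_2N\rceil,\quad H=\lfloor h^{1/10}\rfloor,\quad w=\lfloor\tfrac12\log_2H\rfloor,\quad D=\lceil C\log_2H\rceil .$$

The constant $C$ is chosen in Lemma 13. By (1), $\mathrm{cost}(R_k)=O(h)$. Averaging over the points nearest to a center shows that $Y=\max_{\mu\in F^*}d(\mu,R_k)=O(hN/n)$.

The idea is as follows. If the cost rises quickly, a typical facility is kept open by points that wait at it, while other points arrive after moving far. Two such points usually part later, and many parting pairs produce a $K_{3,r}$ minor.

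Witnesses of phase below $-h$ have total value at most 1, and no phase exceeds 1. Divide the remaining phases into $O(h/H)$ *epochs* of $H$ consecutive phases. Fix an epoch $e,\dots,e+H-1$. Its *ticks* are the times $e+j/H^2\le t^*$ with integer $0\le j<H^3$.

**Roots.** Let $\Phi(m)$ be the least cost of $F^*$ together with at most $m$ further vertices. Let $Q_1$ be a set of further vertices attaining $\Phi(2^{-e-2H})$. Let $Q_0$ be the set of centers not frozen at time $e+2H$, and let $P_0$ be the set of points in their clusters. Put $Q=Q_0\cup Q_1$. By Lemma 4, $|Q|\le3\cdot2^{-e-2H}$.

For $x\in P_0$, define its *radius* $\rho_x=d(x,Q)=d(x,F^*\cup Q_1)$. The *mass* of a subset of $P_0$ is the sum of its radii, which is at most 1. Fix a shortest-path forest rooted at $Q$. The *spoke* of $x$ is its path in this forest, and it ends at the *root* of $x$. Put

$$\sigma=\Phi(2^{-e-2H})-\Phi(2^{-e+2H})+{\sum_x}'d_x^*,$$

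where the sum is over the points whose center is frozen at time $e+2H$ but not at time $e$. The differences telescope, and a point enters the sum in at most two epochs. So $\sigma$ sums to at most 6 over all epochs.

A point $x\in P_0$ is *held by $f$ at tick $t$* if

$$g_{t,f}(x)>\rho_x/H^3,\qquad g_{t,f}=0\text{ on }Q,\qquad f\in X(t)\cup(R(t)\setminus R_k).$$

Its *route* at this tick is its path to $f$ in a fixed shortest-path tree of $f$. By Lemma 4, at most $2^{2-t}$ facilities hold points at tick $t$. A gap that vanishes on $Q$ is at most $2\rho_x$ at every $x\in P_0$.

***Lemma 9:*** We can discard mass $O(1/H+H^6\sigma)$ from $P_0$ so that the remaining points, called *clean*, have the following properties.

(a) $\rho_x\ge1/(nH)$, $\ \Delta_x(e,e+H)\le H^2\rho_x$ and $d(x,R_k)\le hH\rho_x$.

(b) If $t<t'$ are ticks and $\Delta_x(t,t')>2\rho_x$, then at some tick in $[t,t')$ the point $x$ is held by a facility outside $R(t')$.

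(c) For each vertex $v$, the clean points $y$ with $d(y,v)\le(1-H^{-6})\rho_y$ have mass at most $2^{e-H}$.

***Proof:*** The cost grows by at most $4H$ during the epoch, and $\mathrm{cost}(R_k)=O(h)$. So the points violating (a) have mass $O(1/H)$.

For (b), assign each deletion of the epoch to the tick $t$ for which its cost is in $[2^t,2^{t+1/H^2})$. Let $f$ be the deleted facility. If $g_{t,f}$ vanishes on $Q$, the *error* at $x$ is the increase in the distance of $x$ minus $g_{t,f}(x)$. These errors are nonnegative and sum to at most $H^{-2}$ times the cost of the deletion. Otherwise the error is the whole increase. Each tick has at most $|Q|$ deletions of this second kind.

So the total error is at most $4/H+H^3|Q|2^{e+H}=O(1/H)$. Discard each $x$ whose total error exceeds $\rho_x$. If a remaining $x$ is not held as in (b), then apart from errors its distance grows by at most $\rho_x/H^3$ per tick. Hence $\Delta_x(t,t')\le2\rho_x$.

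For (c), as long as some $v$ violates the condition, discard the corresponding points. This happens at most $2^{H-e}$ times. Adding these vertices to $F^*\cup Q_1$ lowers its cost by at least $H^{-6}$ times the discarded mass. It also lowers the cost by at most $\sigma$. ∎

Say that $y\in P_0$ has *started* by time $t$ if $\Delta_y(e,t)\ge3\rho_y$. Suppose that two clean points $x,y$ have the same root $z$, and that $x$ has started by a tick $t$. Then

$$\rho_x\le\Delta_z(e,t)\le(H^2+2)\rho_y. \tag{5}$$

***Lemma 10:*** Let a clean point $x$ be held at tick $t$. The clean points that have started by time $t$ and whose spokes meet the route of $x$ have mass at most $H^{O(1)}2^{e-H}$.

***Proof:*** Let $v$ lie on the route of $x$ and on the spoke of such a point $y$. By Lemma 6(a),

$$\rho_y\le\Delta_v(e,t)\le\Delta_x(e,t)\le H^2\rho_x .$$

The gap at $v$ exceeds $\rho_x/H^3$ and vanishes on $Q$, so $d(v,Q)\ge\rho_x/(2H^3)$.

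The route has length at most $hH\rho_x$. Choose $O(hH^4)$ of its vertices so that every vertex of the route is within $\rho_x/(4H^3)$ of a chosen one. Some chosen vertex $v'$ then satisfies

$$d(y,v')\le\rho_y-\rho_x/(4H^3)\le(1-H^{-6})\rho_y .$$

Now apply Lemma 9(c). ∎

Divide the epoch into *blocks* of $w$ phases; the last may be shorter. A point $x$ is *eligible* at time $i$ if it is clean, has started by time $i$, has $d_x^*\le Y$, and is held at some tick $t\ge i+D+w$.

For a witness $f$ of phase $i$ whose block begins at $b$, define two sets.

- $A_f$ consists of the points that are eligible and held by $f$ at time $b$.
- $B_f$ consists of the points that are eligible and held by $f$ at time $i$, and satisfy $\Delta_x(b,i)\ge12\rho_x$.

Call $f$ *hard* if $g_{i,f}$ vanishes on $Q$, $A_f$ has mass at least $2^{b-2}$, and $B_f$ has mass at least $2^{i-2}$.

***Lemma 11:*** The witnesses of the epoch that are not hard have total value $O(H/\log H+H^8\sigma)$.

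***Proof:*** At most $|Q|$ witnesses per phase have a gap that does not vanish on $Q$. Their total value is $O(1)$, and we ignore them.

Let $t(f)$ denote either the phase of $f$ for all $f$, or the beginning of its block for all $f$. Let $E$ be the sum of $g_{t(f),f}(x)$ over the pairs $(x,f)$ for which $x$ is not both eligible and held by $f$ at time $t(f)$. Each $x$ has at most one positive term per integer time. We bound the terms according to the reason for their inclusion.

- Points whose center is frozen at time $e$ contribute $O(1)$, by Lemma 5.
- Other points outside $P_0$ contribute at most $2H\sigma$.
- Points discarded in Lemma 9 contribute $O(1+H^7\sigma)$.
- Terms with $x\in P_0$ not held by $f$ contribute at most $H^{-2}$.
- Terms before $x$ has started contribute at most $5\rho_x$ for each $x$, by Lemma 5.
- A point with $d_x^*>Y$ contributes at most $d(x,R_k)+2d_x^*\le4d_x^*$, by Lemma 5.
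- In the remaining terms, $t(f)$ is within $D+w$ of the last tick at which $x$ is held. They contribute $O(D+w)$.

Thus $E=O(\log H+H^7\sigma)$ for either choice of $t(f)$.

If the mass of $A_f$ is too small, then $A_f$ supplies less than half of the loss of $f$ at time $b$. So $f$ contributes at least $2^{b-1}\ge2^{i-w-1}$ to $E$. Such witnesses have total value at most $2^{w+1}E\le2\sqrt H\,E$.

If the mass of $B_f$ is too small, then at least $2^{i-1}$ of the loss at time $i$ comes from terms of $E$ and from points of $P_0$ with $\Delta_x(b,i)<12\rho_x$. By Lemma 5, the latter terms sum to at most $14\rho_x$ for each point and block. There are $O(H/w)$ blocks. ∎

For each hard witness $f$, choose $y_f\in A_f$ and $x_f\in B_f$. Make all choices independently, with probabilities proportional to the radii. Gaps only increase with time, so $f$ holds $y_f$ at every tick from $b$ to $i$.

Call $f$ *split* if $x_f$ and $y_f$ have different roots, or are held by different facilities at a common tick $t\ge i+D$. Call $f$ *crossed* if a route of $x_f$ or $y_f$ at a tick $t\ge i$ meets the spoke of $x_{f'}$ or $y_{f'}$, for some other hard witness $f'$ of phase $i$.

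***Lemma 12:*** For some choice of the points, the hard witnesses that are crossed or not split have total value $O(\sqrt H\log H)$.

***Proof:*** Given $x_f$ and $y_f$, there are at most $2H^3$ routes to consider. The sets $A_{f'}\cup B_{f'}$ of one phase are disjoint, and a point $z$ in one of them is chosen with probability at most $2^{3-e}\rho_z$. By Lemma 10, $f$ is crossed with probability at most $H^{O(1)}2^{-H}$. The total value of the epoch is at most $2H$, so the expected value of the crossed witnesses is $O(1)$.

Now fix all the $x_f$ and a point $y$. Consider the hard witnesses $f$ with $y\in A_f$ that would not be split if $y_f=y$. There is at most one in each block. For each of them, $x_f$ has the same root as $y$. By (5), applied in both directions, the radii of these $x_f$ fall into $O(\log H)$ dyadic ranges.

Suppose that two of them, $f$ and $f'$, give radii $\rho$ and $\rho'$ in the same range, and that $b'\ge i+D$. Here primes refer to $f'$. The points $x_f$ and $x_{f'}$ are within $\rho+\rho'$ of each other, so

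$$\Delta_{x_f}(b',i')\ge12\rho'-2(\rho+\rho')\ge3\rho .$$

By Lemma 9(b), at some tick in $[b',i')$ the point $x_f$ is held by a facility other than $f'$. At that tick $f'$ holds $y$. So $f$ would be split, a contradiction.

Each range therefore contains $O(1+D/w)=O(1)$ of these witnesses. For each of them, its value times the probability that $y_f=y$ is at most $2^{w+2}\rho_y$. Summing over $y$, the expected value of the witnesses that are not split is $O(2^w\log H)$. ∎

Fix such a choice of the points.

***Lemma 13:*** If $C$ is large enough, the split, uncrossed witnesses of each phase $i$ have total value at most $1/H$.

***Proof:*** The *body* of such a witness $f$ is the union of the routes of $x_f$ and $y_f$ at tick $i$. Bodies are connected, and they are disjoint because they lie in different cells. Let $\rho_f$ be the smaller of the radii of $x_f$ and $y_f$. The gap $g_{i,f}$ exceeds $\rho_f/H^3$ throughout the body.

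We give $f$ a tick $t\ge i+D$ and three *legs*.

- If the two roots differ, take the two spokes and the route at tick $t$ of the point with the smaller radius. A suitable $t$ exists by eligibility.
- Otherwise take the spoke of $x_f$ and the two routes at a tick $t$ at which different facilities hold $x_f$ and $y_f$.

The legs end at three distinct *terminals*, since a facility that holds a point is not in $Q$.

We have $1/(nH)\le\rho_f\le Y$, so the numbers $\rho_f$ fall into $O(h)$ dyadic ranges. Group the witnesses by $t$ and by this range. There are $H^{O(1)}$ groups. In one group, the number $m$ of terminals is at most $|Q|+2^{2-t}\le2^{3-i-D}$.

Since the witnesses are uncrossed, a spoke of one meets no body or route leg of another. A route leg of $f$ starts at a point of radius at most $(H^2+2)\rho_f$, by construction or by (5). By Lemmas 9(a) and 6(b), it meets only $O(H^7)$ bodies of the group. Greedy coloring of the resulting conflict graph gives a subfamily, containing an $\Omega(H^{-7})$ fraction of the group, in which no leg meets the body of another witness.

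Within this subfamily, legs of different witnesses can meet only if they have the same terminal. Indeed, routes to different facilities at tick $t$ lie in different cells, and spokes to different roots lie in different trees. Two such legs that meet coincide from then on.

Cut each leg of $f$ just after its last vertex that lies on the body of $f$ or on another leg of $f$. This last vertex is on no leg of another witness. So the whole initial part of the leg meets no leg of another witness. Add the initial parts to the body.

If nothing of a leg remains, then no other witness uses its terminal. Drop the at most $m$ witnesses for which this happens. The enlarged bodies, and the unions of the remaining parts leading to each terminal, are now disjoint connected sets. Contracting them yields a bipartite minor of $G$ in which every witness is adjacent to three terminals.

A standard contraction argument shows that this minor has $O(m)$ witnesses. Process them in turn. If a witness has two nonadjacent neighbors, contract it into one of these, which creates a new edge between terminals. The final graph on the terminals has no $K_{3,r}$ minor, so it has bounded degeneracy by Mader's theorem [13]. It therefore has $O(m)$ edges and $O(m)$ triangles. Each contracted witness created an edge. Each other witness is adjacent to a triangle, and fewer than $r$ witnesses are adjacent to the same triangle.

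The total value in phase $i$ is thus at most $H^{O(1)}\,2^i\,2^{3-i-D}$, where the exponent of $H$ does not depend on $C$. This is at most $1/H$ for large $C$. ∎

***Theorem 14:*** Let $G$ have no $K_{3,r}$ minor, where $r$ is fixed. Let $N\ge\max(|S|,3)$, and suppose that each optimal center is a nearest center for at least $n/N$ points. Then, for every $k$,

$$\mathrm{cost}(R_k)\le O\!\left(\frac{\log N}{\log\log N}\right)\bigl(OPT+\mathrm{cost}(S)\bigr).$$

In particular, for $S=P$ the ratio is $O(\log n/\log\log n)$.

***Proof:*** By Lemmas 11–13, each epoch has value $O(H/\log H+H^8\sigma)$. There are $O(h/H)$ epochs, and their numbers $\sigma$ sum to at most 6. So $\Psi=O(h/\log H+H^8)=O(h/\log h)$. Now apply (3). ∎

## 5. THE RANDOMIZED ALGORITHM

On an $\alpha$-balanced instance, the sample of [12] meets every optimal cluster with probability at least $1-ke^{-s/K}\ge1/2$. We condition on this event.

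***Theorem 15:*** Let $K=k/\alpha$ be large and $\alpha\le1-K^{-1/4}$. Over $\alpha$-balanced instances and tie-breaking rules, the worst conditional expected ratio of the algorithm of [12] is

- $\Theta(1)$ on trees;
- $\Theta(\log K/\log\log K)$ on planar graphs and on graphs of treewidth two;
- $\Theta(\log K)$ on graphs of treewidth three.

The upper bounds hold for all $\alpha\le1$.

***Proof:*** Condition also on which cluster contains each draw. The first draw in a cluster is then uniform in that cluster. As in [12], the triangle inequality gives $\mathbb E[\mathrm{cost}(S)]\le2\,OPT$. Since $s\ge K$ and $\log s=O(\log K)$, the upper bounds follow from Theorem 8, from Theorem 14 with $N=s$, and from (1).

For the lower bounds, let $I$ be the largest instance with $m\le K^{1/4}$ points from the family of [6] or of Theorem 3. Its ratio for one median is $\Omega(\log K/\log\log K)$ or $\Omega(\log K)$, respectively.

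Replace each point of $I$ by $B=\lfloor\sqrt K\rfloor$ copies. Attach $k-1$ pendant vertices by very long edges, and put one point on each. This preserves planarity and treewidth. The new instance has $n\le K^{3/4}+k\le K$ points. So $\alpha n/k\le1$, and the instance is $\alpha$-balanced. Replicating all points equally makes $n$ arbitrarily large and changes nothing else.

With probability at least $1-me^{-s B/K}\ge1-e^{-\sqrt K/2}$, the sample contains every occupied vertex of $I$. Suppose that it does. If it misses one of the new vertices, the cost is as large as we wish. Otherwise reverse greedy keeps all $k-1$ new vertices and reproduces its run on $I$ with one median.

In both cases the ratio is at least that of $I$. The failure probability at most doubles under the conditioning. ∎

By a union bound, these lower bounds also hold, with high probability, for the best of $e^{\sqrt K/4}$ independent runs. So the repetition step of [12] does not help.

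## CONCLUSION

In this paper we determined the order of the approximation ratio of reverse greedy on trees, on planar graphs, and for every fixed treewidth. The bound $O(\log n)$ is attained at treewidth three, while $\Omega(\log n/\log\log n)$ is the correct order on planar graphs. For $\alpha\le1-(\alpha/k)^{1/4}$, uniform sampling only replaces $n$ by $k/\alpha$.

The results are asymptotic, and we have not optimized the constants. Our lower bounds for the randomized algorithm do not cover $\alpha=1$. It also remains open whether the ratio is bounded on outerplanar graphs.
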